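\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\st}[2]{\langle #1;#2\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\infer}{\mathit{infer}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\DROP}{\mathit{DROP}}
\newcommand{\drop}{\mbox{\normalfont\scshape drop}}
\newcommand{\err}{\mbox{\normalfont\scshape error}}
\newcommand{\pcase}[1]{\par\smallskip\noindent$\circ$ \textbf{#1}:}

\title{A Short Soundness Proof for First-order Logic\\
with a Constraint Store}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Apt and Vermeulen execute first-order formulas as constraint programs.
Their Soundness Theorem says that computed states satisfy the executed
formula and that failure refutes it. We obtain both parts from one
short induction: barring errors, all results of executing $\phi$
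satisfy an assertion $\chi$ about non-local variables exactly when the
initial state satisfies $\phi\rightarrow\chi$.

The proof covers all formulas and stores and uses three of the five
original conditions on the store management. We make two tacit
conventions explicit. Fresh variables avoid the surrounding formula, and
terms copied to the store when a quantifier is left are fully
instantiated, as is automatic for idempotent substitutions. If either
convention is omitted, the theorem is false.
\end{abstract}

\section{Introduction}

A first-order formula can be run as a program, with conjunction as
sequencing and disjunction as choice. Consider, over the integers,
\begin{equation}\label{eq:example}
(x=0\;\vee\;x=1)\;\wedge\;x=2 .
\end{equation}
The first conjunct produces two states, the second rejects both, and we
conclude that (\ref{eq:example}) has no solution. To justify this it is
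not enough to know that the two states satisfy the first conjunct. We
must also know that no possibility was lost when they were produced.

This way of computing was proposed by Apt and Bezem \cite{AB99} and put
in denotational form by Apt \cite{Apt00}. Apt and Vermeulen \cite{AV02}
added a constraint store, maintained by an abstract operation $\infer$.
Their main result is the soundness of both success and failure. As the
example suggests, these two claims do not support an induction on their
own. In \cite{AV02} they are supplemented by two more, on the
preservation of validity and of consistency, which require a second
simultaneous induction. The later proof of Vermeulen \cite{Ver03} has
the same design.

Here we replace the four claims by one. We ask what the initial state
must satisfy if all results of running $\phi$ are to satisfy a formula
$\chi$. In the absence of errors the answer is $\phi\rightarrow\chi$.
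The steps for disjunction, conjunction and quantification then reduce
to the laws
\begin{align}
(\phi_1\vee\phi_2)\rightarrow\chi
 &\;\equiv\;(\phi_1\rightarrow\chi)\wedge(\phi_2\rightarrow\chi),
 \label{eq:or}\\
(\phi_1\wedge\phi_2)\rightarrow\chi
 &\;\equiv\;\phi_1\rightarrow(\phi_2\rightarrow\chi),
 \label{eq:and}\\
(\exists x\,\psi)\rightarrow\chi
 &\;\equiv\;\forall u\,(\psi\{x/u\}\rightarrow\chi),
 \label{eq:ex}
\end{align}
where $u$ is free in neither $\exists x\,\psi$ nor $\chi$. Soundness of
success is the instance $\chi=\phi$, and soundness of failure is the
instance $\chi=\bot$.

For formula (\ref{eq:example}) the argument runs backwards. All final
states, if there are any, satisfy $\bot$. So both intermediate states
satisfy $x=2\rightarrow\bot$. So the initial state satisfies
$(x=0\vee x=1)\rightarrow(x=2\rightarrow\bot)$, which is equivalent to
the negation of (\ref{eq:example}).

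One qualification is needed. The paper \cite{AV02} does not say what a
fresh variable has to avoid, and it puts no restriction on
substitutions. On the most permissive reading its theorem is false. We
therefore state two conventions, (A) and (B) below. Both hold under the
usual practice of logic programming, where fresh variables are globally
new and substitutions are idempotent.

Section \ref{sec:towards} collects the definitions. Section
\ref{sec:sem} states the semantics, the theorem and the lemma behind
it. Section \ref{sec:specific} examines the hypotheses on specific
choices of $\infer$, and Section \ref{sec:related} compares the argument
with earlier ones. The complete proof is in the appendix and depends
only on Sections \ref{sec:towards} and \ref{sec:sem}.

\section{Towards the soundness theorem}\label{sec:towards}

\paragraph{{\bf Preliminaries}}
Fix a first-order language with equality and an interpretation
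$\mathcal J$ for it. Formulas are built from atoms, including the false
atom $\bot$, by $\vee,\wedge,\neg,\exists$; the symbols $\rightarrow$
and $\forall$ are abbreviations. A substitution $\theta$ maps variables
to terms and has a finite domain $\dom(\theta)=\{z: z\theta\neq z\}$. It
is applied to formulas without capture of variables, and $\epsilon$ is
the empty substitution. We call $\theta$ \emph{idempotent} if no
variable of $\dom(\theta)$ occurs in any term $z\theta$. Terms may
contain elements of $\mathcal J$, as in \cite{Apt00}.

A \emph{state} is either $\err$ or a \emph{proper} state
$\st{\CS}{\theta}$, where the store $\CS$ is a finite set of formulas.
We write $\st{\CS}{\theta}\models\chi$ if every assignment in
$\mathcal J$ that satisfies $\CS\theta$ satisfies $\chi\theta$. Proper
states are \emph{equivalent} if they satisfy the same formulas. A proper
state is \emph{inconsistent} if it satisfies $\bot$, and
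\emph{consistent} otherwise. For a set of states $\Sigma$, the set
$\cons(\Sigma)$ consists of its consistent proper members, and
$\cons^+(\Sigma)=\cons(\Sigma)\cup(\Sigma\cap\{\err\})$.

To these notions from \cite{AV02} we add two. First, let $a(t)$ be the
value of the term $t$ under the assignment $a$, and let $a_\theta$ be
the assignment $z\mapsto a(z\theta)$. A \emph{solution} of
$\st{\CS}{\theta}$ is an assignment of the form $a_\theta$ that
satisfies $\CS$. Since $a$ satisfies $\chi\theta$ iff $a_\theta$
satisfies $\chi$, a proper state satisfies $\chi$ iff all its solutions
do. Secondly, we write
\[
\Sigma\models\chi\quad\mbox{iff}\quad
\sigma\models\chi\mbox{ for every proper }\sigma\in\Sigma .
\]
Operations on states are applied to sets of states member by member,
with all results collected in one set.

\paragraph{{\bf Leaving the scope of a variable}}
Let $\DROP_u(\eta)$ be $\eta$ without its binding for $u$, and let
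$\CS(u)$ consist of the members of $\CS$ in which $u$ is free. Given $u$
and $\eta$, put
\[
Z=\{u\}\cup\{y: u\mbox{ occurs in }y\eta\},\qquad
E=\bigwedge_{z\in Z}z=z\eta .
\]
The operation $\drop_u$ of \cite{AV02} fixes $\err$ and sends
$\st{\CS}{\eta}$ to $\st{\CS'}{\DROP_u(\eta)}$, where
\[
\CS'=\begin{cases}
\CS & \mbox{if }\CS(u)=\emptyset,\\
(\CS-\CS(u))\cup\{\exists u\,(E\wedge\bigwedge\CS(u))\}
    & \mbox{otherwise.}
\end{cases}
\]

\paragraph{{\bf What is assumed of infer}}
The parameter $\infer$ sends each state to a set of states. This set may
be infinite and may contain $\err$. We assume, for proper $\sigma$:
\begin{description}
\item[Equivalence:] every proper member of $\infer\,\sigma$ is
  equivalent to $\sigma$.
\item[Inconsistency:] $\infer\,\sigma=\emptyset$ implies
  $\sigma\models\bot$.
\item[Error:] $\infer\,\err=\{\err\}$.
\end{description}
Two more conditions are imposed in \cite{AV02}. \emph{Renaming} closes
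$\infer\,\sigma$ under renaming of newly introduced variables, and
\emph{Identity} makes $\infer$ leave states with an empty store
unchanged. We use neither.

\section{The semantics and its soundness}\label{sec:sem}

The set $\sigma\sem{\phi}$ of results of running $\phi$ in $\sigma$ is
defined in \cite{AV02} by $\err\sem{\phi}=\{\err\}$ and, for
$\sigma=\st{\CS}{\theta}$, by
\begin{align*}
\sigma\sem{A}&=\infer\st{\CS,A}{\theta}
   \qquad\mbox{for an atom }A,\\
\sigma\sem{\phi_1\vee\phi_2}&=\sigma\sem{\phi_1}\cup\sigma\sem{\phi_2},\\
\sigma\sem{\phi_1\wedge\phi_2}&=(\sigma\sem{\phi_1})\sem{\phi_2},\\
\sigma\sem{\neg\psi}&=\begin{cases}
 \infer\,\sigma&\mbox{if }\cons^+(\sigma\sem{\psi})=\emptyset,\\
 \emptyset&\mbox{if some }\tau\in\cons(\sigma\sem{\psi})
           \mbox{ is equivalent to }\sigma,\\
 \infer\st{\CS,\neg\psi}{\theta}&\mbox{otherwise,}
 \end{cases}\\
\sigma\sem{\exists x\,\psi}&=
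 \infer\;\drop_u\;\cons^+(\sigma\sem{\psi\{x/u\}})
   \qquad\mbox{for a fresh }u.
\end{align*}
Here $\CS,A$ stands for $\CS\cup\{A\}$. An \emph{evaluation} is an
unfolding of these clauses, and its \emph{local variables} are all the
variables $u$ chosen in it, also those chosen under a negation. We use
the following conventions.
\begin{description}
\item[(A)] A fresh variable occurs neither in the current state, nor in
  the formula $\exists x\,\psi$, nor in any enclosing formula under
  evaluation.
\item[(B)] When $\drop_u$ is applied to $\st{\CS}{\eta}$ with
  $\CS(u)\neq\emptyset$, the terms $z\eta$ ($z\in Z$) that it copies to
  the store contain no variable of $\dom(\eta)$.
\end{description}
Convention (A) excludes only finitely many variables at each choice.
Convention (B) holds whenever $\eta$ is idempotent. Except in the
counterexamples of Section \ref{sec:specific}, $\sigma\sem{\phi}$
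denotes the result of an arbitrary evaluation that obeys (A) and (B).
Its subevaluations then obey them too.

\begin{theorem}[Soundness, Apt and Vermeulen]\label{thm:sound}
Let $\infer$ satisfy Equivalence, Inconsistency and Error. Under
conventions {\rm(A)} and {\rm(B)}, for every proper state $\sigma$ and
every formula $\phi$:
\begin{enumerate}
\item every proper $\tau\in\sigma\sem{\phi}$ satisfies
      $\tau\models\phi$;
\item if $\cons^+(\sigma\sem{\phi})=\emptyset$, then
      $\sigma\models\neg\phi$.
\end{enumerate}
\end{theorem}

Both parts are instances of the next lemma, which is the only statement
we prove by induction.

\begin{lemma}[Implication]\label{lem:main}
Under the same assumptions, let $\Sigma$ be a set of states, and suppose
that no local variable of the evaluation of $\Sigma\sem{\phi}$ is free
in $\chi$. Then
\[
\Sigma\models\phi\rightarrow\chi\quad\mbox{implies}\quad
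\Sigma\sem{\phi}\models\chi ,
\]
and the converse holds if $\err\notin\Sigma\sem{\phi}$.
\end{lemma}

\section{Specific choices of infer}\label{sec:specific}

\paragraph{{\bf Neither convention can be omitted}}
Work over the integers. For all distinct variables $v,w$ put
\[
\infer\st{v=w}{\epsilon}=\{\st{\emptyset}{\{v/w\}}\},\qquad
\infer\st{v=v}{\epsilon}=\{\st{v=v}{\{v/v+1\}}\},
\]
and let $\infer\,\sigma=\{\sigma\}$ for all other states. Each step
preserves the set of solutions, in the second case because adding $1$ is
a bijection, and no step introduces a variable. All five conditions of
\cite{AV02} are satisfied. Start from $\st{\emptyset}{\epsilon}$.

Without (A), we may evaluate $(\exists x\;y=x)\wedge y<u$ with $u$ as
the local variable. The only result is the inconsistent state
$\st{y<u}{\{y/u\}}$, although the formula is satisfiable. Convention (B)
is respected.

Without (B), evaluate $\exists x\;x=x$ with any fresh $u$. The body
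yields $\st{u=u}{\{u/u+1\}}$. So the only result is the inconsistent
state $\st{\exists u\,(u=u+1\wedge u=u)}{\epsilon}$, although the
formula is true.

In each case part 2 of the theorem fails. Part 1 fails for the negated
formula, whose result is $\st{\emptyset}{\epsilon}$.

\paragraph{{\bf Unification and Gaussian elimination}}
The propagation steps spelled out in \cite{AV02} change $\theta$ only to
$\theta\gamma$, where $\gamma$ solves an equation $s\theta=t\theta$. As
usual, take $\gamma$ idempotent and built from the variables of that
equation. If $\theta$ is idempotent, these variables lie outside
$\dom(\theta)$. Then no term $z\theta\gamma$ contains a variable of
$\dom(\theta)\cup\dom(\gamma)$, so $\theta\gamma$ is idempotent. Since
$\DROP_u$ preserves idempotence as well, these policies obey (B) from
any idempotent initial substitution.

\paragraph{{\bf Splitting a state into cases}}
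Vermeulen \cite{Ver03} reads $\st{\CS}{\theta}$ as the formula
$\bigwedge\CS\wedge\hat\theta$, where $\hat\theta$ is the conjunction of
the equations $z=z\theta$ for $z\in\dom(\theta)$. In place of
Equivalence he requires \emph{pointwise equivalence}: a proper $\sigma$
is logically equivalent to the disjunction of the proper members of
$\infer\,\sigma$.

Suppose that all substitutions are idempotent. Then every $a_\theta$
satisfies $\hat\theta$, and every $a$ that satisfies $\hat\theta$ equals
$a_\theta$. So the formula above defines the set of solutions, and
pointwise equivalence gives $\sigma\models\chi$ iff
$\infer\,\sigma\models\chi$. With Error this yields Lemma
\ref{lem:infer} below, the only place where we use Equivalence or
Inconsistency. Hence, under (A) and for idempotent substitutions, the
same proof covers these more general operations.

\section{Rationale and related work}\label{sec:related}

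The semantics and Theorem \ref{thm:sound} are due to Apt and Vermeulen
\cite{AV02}, who took the abstract $\infer$ operation from Jaffar and
Maher \cite{JM94}. Their proof carries four claims through the five
kinds of formulas and analyzes $\drop_u$ separately for three of them.
In the present proof each case is a single argument that can be read in
both directions, and $\drop_u$ is analyzed once, outside the induction.

The change also closes a gap. Part 2 of the Preservation/Persistence
Lemma of \cite{AV02} asserts that if a state is consistent with
$\phi_1\wedge\phi_2$, then so is every consistent result of running
$\phi_2$ in it. This fails for $\phi_1=(x=0)$ and
$\phi_2=(x=0\vee x=1)$: if $\infer$ changes nothing, one result from
$\st{\emptyset}{\epsilon}$ is $\st{x=1}{\epsilon}$. Vermeulen
\cite{Ver03} asks only for some suitable result. He keeps both
inductions, gives the cases of atoms and conjunction, and refers to
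\cite{AV02} for the others.

The closest precursor of Lemma \ref{lem:main} is Theorem 1(ii) of Apt
\cite{Apt00}, for the semantics without a store. It says that after an
error-free evaluation $\phi\theta$ is equivalent to the disjunction of
the existentially quantified answers. That formulation uses the fact
that the results are finitely many instances of $\theta$, and the
conjunction step has to rename variables and merge nested disjunctions.
Lemma \ref{lem:main} expresses the same idea through the consequences
common to all results. No formula for the set of results is ever formed,
so their number and shape do not matter.

Reasoning backwards from an arbitrary postcondition is Dijkstra's method
of weakest preconditions \cite{Dij76}. Van Eijck and de Vries
\cite{EV92,EV95} applied such reasoning to formulas read as programs, in
dynamic predicate logic and in update logic. The shape of Lemma
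\ref{lem:main} is that of the test axiom
$[\phi?]\chi\leftrightarrow(\phi\rightarrow\chi)$ of dynamic logic
\cite{HKT00}. Our contribution is the observation that this law, with a
proviso for errors, can serve as the entire induction hypothesis for the
semantics of \cite{AV02}.

\section*{Appendix: the proofs}

For a statement $P$ we write
\[
P\;\leadsto\;\Sigma\models\chi
\]
to say that $P$ implies $\Sigma\models\chi$, and conversely if
$\err\notin\Sigma$. Each of the operations $\infer$, $\drop_u$,
$\cons^+$ and $\sem{\phi}$ passes $\err$ on from its input to its
output. So if the last set in a chain of these operations is free of
$\err$, the earlier ones are too. Therefore consecutive steps $\leadsto$
along such a chain compose.

We start with one fact about $\infer$ and one about $\drop_u$.

\begin{lemma}\label{lem:infer}
$\Sigma\models\chi\;\leadsto\;\infer\,\Sigma\models\chi$.
\end{lemma}

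\begin{proof}
By Error it suffices to treat each proper $\sigma\in\Sigma$ separately.
The forward direction follows from Equivalence. Conversely, let
$\infer\,\sigma\models\chi$ and $\err\notin\infer\,\sigma$. If
$\infer\,\sigma$ has a member, that member is proper, and Equivalence
gives $\sigma\models\chi$. If not, $\sigma\models\bot$ by Inconsistency,
so again $\sigma\models\chi$. \qed
\end{proof}

\begin{lemma}\label{lem:drop}
If $u$ is not free in $\chi$ and the application of $\drop_u$ obeys
{\rm(B)}, then $\st{\CS}{\eta}\models\chi$ iff
$\drop_u\st{\CS}{\eta}\models\chi$.
\end{lemma}

\begin{proof}
Let $Z$, $E$ and $\CS'$ be as in Section \ref{sec:towards}. Since $u$ is
free in neither $\CS'$ nor $\chi$, its binding is irrelevant to both. So
$\drop_u\st{\CS}{\eta}\models\chi$ iff $\st{\CS'}{\eta}\models\chi$.
This settles the case $\CS(u)=\emptyset$. In the other case $\CS'$ is
logically equivalent to $\exists u\,(E\wedge\bigwedge\CS)$, and it is
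enough to show that $\st{\CS}{\eta}$ and $\st{\CS'}{\eta}$ have the same
solutions up to the value of $u$.

The assignments $a$ and $a_\eta$ agree outside $\dom(\eta)$. So (B)
gives $a_\eta(z\eta)=a(z\eta)=a_\eta(z)$ for $z\in Z$, that is, $a_\eta$
satisfies $E$. Hence every solution of $\st{\CS}{\eta}$ is a solution of
$\st{\CS'}{\eta}$.

Conversely, let $a_\eta$ satisfy $\CS'$. For some value $d$ the modified
assignment $b=a_\eta[u:=d]$ satisfies $E$ and $\CS$. Put $c=a[u:=d]$.
Then $b$ and $c$ agree outside $\dom(\eta)$, and
\begin{align*}
c(z\eta)&=b(z\eta)=b(z)
  &&\mbox{for $z\in Z$, by (B) and $E$,}\\
c(z\eta)&=a(z\eta)=b(z)
  &&\mbox{for $z\notin Z$, as $u$ is not in $z\eta$ and $z\neq u$.}
\end{align*}
So $b=c_\eta$ is a solution of $\st{\CS}{\eta}$, and it differs from
$a_\eta$ at most at $u$. \qed
\end{proof}

\noindent\textbf{Proof of the Implication Lemma \ref{lem:main}}:
We show
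$\Sigma\models\phi\rightarrow\chi\leadsto\Sigma\sem{\phi}\models\chi$,
for all $\Sigma$ and all permitted $\chi$, by induction on the number of
connectives and quantifiers in $\phi$. Both sides are conjunctions over
the proper members of $\Sigma$, so in each case it suffices to consider
one proper state $\sigma=\st{\CS}{\theta}$.

\pcase{atoms}
By the definition of $\models$ and Lemma \ref{lem:infer},
\[
\sigma\models\phi\rightarrow\chi
\;\iff\;\st{\CS,\phi}{\theta}\models\chi
\;\leadsto\;\infer\st{\CS,\phi}{\theta}\models\chi .
\]

\pcase{disjunction}
By (\ref{eq:or}) and the induction hypothesis,
\[
\sigma\models\phi\rightarrow\chi
\;\iff\;\sigma\models\phi_i\rightarrow\chi\mbox{ for }i=1,2
\;\leadsto\;\sigma\sem{\phi_1}\cup\sigma\sem{\phi_2}\models\chi .
\]

\pcase{conjunction}
By (A) no local variable occurs in $\phi_2$, so none is free in
$\phi_2\rightarrow\chi$. By (\ref{eq:and}) and two uses of the induction
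hypothesis,
\begin{align*}
\sigma\models\phi\rightarrow\chi
&\;\iff\;\sigma\models\phi_1\rightarrow(\phi_2\rightarrow\chi)\\
&\;\leadsto\;\sigma\sem{\phi_1}\models\phi_2\rightarrow\chi
 \;\leadsto\;(\sigma\sem{\phi_1})\sem{\phi_2}\models\chi .
\end{align*}

\pcase{negation}
Let $\phi=\neg\psi$. We follow the three alternatives of the definition.
\begin{itemize}
\item If $\cons^+(\sigma\sem{\psi})=\emptyset$, then
  $\err\notin\sigma\sem{\psi}$ and $\sigma\sem{\psi}\models\bot$. The
  induction hypothesis, with $\bot$ for $\chi$, gives
  $\sigma\models\neg\psi$. So, by Lemma \ref{lem:infer},
  \[
  \sigma\models\neg\psi\rightarrow\chi\;\iff\;\sigma\models\chi
  \;\leadsto\;\infer\,\sigma\models\chi .
  \]
\item Suppose $\tau\in\cons(\sigma\sem{\psi})$ is equivalent to
  $\sigma$. By (A) the induction hypothesis applies with $\psi$ for
  $\chi$, and it gives $\tau\models\psi$. Hence $\sigma\models\psi$. Now
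  $\sigma\models\neg\psi\rightarrow\chi$ is true, and so is
  $\sigma\sem{\phi}\models\chi$, because $\sigma\sem{\phi}$ is empty.
\item Otherwise the chain given for atoms applies unchanged.
\end{itemize}

\pcase{existential quantification}
Let $\phi=\exists x\,\psi$, let $u$ be the chosen variable and put
$\Gamma=\sigma\sem{\psi\{x/u\}}$. By (A), $u$ does not occur in $\sigma$.
So $a_\theta[u:=d]=(a[u:=d])_\theta$, and changing the value of $u$ in a
solution of $\sigma$ gives another solution. Thus
$\sigma\models\forall u\,\alpha$ iff $\sigma\models\alpha$, for any
formula $\alpha$. As $u$ is free in neither $\phi$ nor $\chi$, we get
\begin{align*}
\sigma\models\phi\rightarrow\chi
&\iff\sigma\models\psi\{x/u\}\rightarrow\chi
   &&\mbox{by (\ref{eq:ex})}\\
&\;\;\leadsto\;\;\Gamma\models\chi
   &&\mbox{by the induction hypothesis}\\
&\iff\cons^+(\Gamma)\models\chi
   &&\mbox{inconsistent states satisfy }\chi\\
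&\iff\drop_u\,\cons^+(\Gamma)\models\chi
   &&\mbox{by Lemma \ref{lem:drop}}\\
&\;\;\leadsto\;\;\infer\,\drop_u\,\cons^+(\Gamma)\models\chi
   &&\mbox{by Lemma \ref{lem:infer}.}
\end{align*}
The last set is $\sigma\sem{\phi}$. \qed

\medskip
\noindent\textbf{Proof of the Soundness Theorem \ref{thm:sound}}:
Apply Lemma \ref{lem:main} to $\Sigma=\{\sigma\}$.
\begin{enumerate}
\item By (A) we may take $\chi=\phi$. Since
  $\sigma\models\phi\rightarrow\phi$, we get
  $\sigma\sem{\phi}\models\phi$.
\item Take $\chi=\bot$. If $\cons^+(\sigma\sem{\phi})=\emptyset$, then
  $\err\notin\sigma\sem{\phi}$ and $\sigma\sem{\phi}\models\bot$. So
  $\sigma\models\phi\rightarrow\bot$, that is,
  $\sigma\models\neg\phi$. \qed
\end{enumerate}

\end{document}
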